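# LOSS OF BLACKWELL OPTIMAL POLICIES UNDER A RANDOM HORIZON AND HANKEL POSITIVITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two kinds of results relate discounting in a Markov Decision Process (MDP) to other ways of counting rewards over a long time. The first kind compares two fixed policies with great precision. Lippman [10], Sladký [15] and Hordijk and Sladký [7] proved in this sense the equivalence of sensitive discount criteria (Veinott [16]) and average overtaking criteria, and Yasuda [18, Theorem 10] stated such an equivalence in terms of $k$-fold sums. The second kind lets the best policy change with the horizon. To it belong Lehrer and Sorin [9] and, for general weights or random horizons, Monderer and Sorin [12], Neyman and Sorin [13], Renault [14] and Ziliotto [19]. These concern the reward per period, that is, errors $o(N)$ in the total reward of a horizon of length $N$.

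Yasuda's paper contains the material for a question which joins the two. It uses Blackwell's near optimality [2], in which a policy is compared with the supremum over all policies, and it describes a stationary policy by a sequence of potentials. Suppose that a policy is optimal, or nearly so, for discount factors near 1. How much total reward can it lose against the best policy for a long horizon $NT$, where $T$ is a positive random variable? When $T$ is a mixture of exponential variables, the familiar device of averaging over the discount factor applies. We shall determine the exact order of the worst loss for every smooth law of $T$.

Put $W(x)=E(T-x)^+$ and $D=-d/dx$. Let $\kappa\le\infty$ be the supremum of the integers $n$ for which the Hankel matrices $[D^{i+j}W]$ and $[D^{i+j+1}W]$, as far as they involve derivatives of order at most $n+1$, are everywhere positive semidefinite. Then $\kappa\ge1$ means a nondecreasing mean residual life, $\kappa\ge2$ a nonincreasing failure rate, and $\kappa=\infty$ a mixture of exponentials. Every value $0,1,2,\dots$ occurs.

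We assume that the state space is finite or denumerable, that the rewards are bounded, and that the survival function of $T$ is smooth and integrable together with all its derivatives. In (1) and (2) the given stationary policy is assumed to have bounded potentials. This is automatic for finitely many states, and nothing is assumed about the other policies.

1. *Blackwell optimal case.* If $\kappa<\infty$, a policy which is optimal for all discount factors near 1 loses $O(N^{-\kappa})$. This order is attained with $\kappa+3$ states and a compact action set, and also with denumerably many states and two actions. With fewer than $\kappa$ states the loss is eventually zero.
2. *Nearly optimal case.* For an integer $n\ge0$, a discounted loss $o((1-\beta)^n)$ implies a loss $o(N^{-n})$ in every model if and only if $n<\kappa$. In particular, near optimality, taken uniformly in the state, is always preserved exactly when $T$ has a nondecreasing mean residual life.
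3. *Average overtaking case.* The equivalence in [18, Theorem 10] cannot be strengthened to a comparison with the supremum over all policies, for any $k\ge2$. Three states suffice to show this.
4. *Unbounded potential case.* Without bounded potentials, the loss over all initial states can be of order $N$ whenever $\kappa<\infty$.

The reason for the Hankel matrices is as follows. The increments of policy improvement in [18] are the coefficients of a polynomial in $1-\beta$. For one fixed action, the first nonvanishing coefficient decides the sign near $\beta=1$, which is the lexicographic rule. When the action may depend on $N$, the polynomial may have roots of size $1/N$, and the whole cone of nonnegative polynomials comes into play.

## 2. Potentials and horizons

Let $S$ be a finite or denumerable set. Each state has a nonempty set of actions, and the rewards are uniformly bounded. A choice of one action in each state gives a Markov matrix $P$ and a reward vector $r_P$. As in [18] we denote the choice itself by $P$. A policy is a sequence $\boldsymbol P=(P_1,P_2,\dots)$, and $\boldsymbol P^{(t)}r=P_1\cdots P_t\,r_{P_{t+1}}$ is its expected reward at time $t\ge0$. Suprema of vectors are componentwise, and $\|\cdot\|$ is the supremum norm. For $0\le\beta<1$ put

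$$v_D(\beta,\boldsymbol P)=\sum_{t\ge0}\beta^t\boldsymbol P^{(t)}r,\qquad U(\beta)=\sup_{\boldsymbol P}v_D(\beta,\boldsymbol P).$$

It is standard (Blackwell [3]) that $U(\beta)$ is the unique bounded solution of

$$U=\sup_P\,(r_P+\beta PU).\tag{2.1}$$

For summable weights $0\le w_t\le1$ we write

$$V(\boldsymbol P)=\sum_{t\ge0}w_t\boldsymbol P^{(t)}r,\qquad W_t=\sum_{s\ge t}w_s,\qquad \Delta W_t=W_t-W_{t+1}=w_t .$$

Thus $1-\Delta$ is the shift. If $g(y)=\sum_j y^jg_j$ is a polynomial with scalar or vector coefficients, then $g(\Delta)W_t$ means $\sum_j(\Delta^jW)_t\,g_j$.

**DEFINITION 1.** A *horizon* is a positive random variable $T$ such that $w(x)=\Pr(T>x)$ is $C^\infty$ on $[0,\infty)$, and $w$ and all its derivatives are integrable. Put $W(x)=\int_x^\infty w$. For an integer $N\ge1$, let $V_N$ be the functional $V$ with

$$W_t=N\,W(t/N),\qquad w_t=N\int_{t/N}^{(t+1)/N}w(x)\,dx .\tag{2.2}$$

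So $V_N$ is the expected total reward when the number of periods is $NT$, rounded at random and without bias to an adjacent integer. This number is independent of the process and is not announced in advance.

With $D=-d/dx$ we have $\Delta^jW_t=N\int_{[0,1/N]^j}D^jW(t/N+s_1+\dots+s_j)\,ds$. Hence

$$\sum_{t\ge0}|\Delta^jW_t|\le N^{2-j}\int_0^\infty|D^jW|,\qquad j\ge1.\tag{2.3}$$

Throughout, $\tilde{\boldsymbol P}=(\tilde P,\tilde P,\dots)$ is a given stationary policy. Its *losses* are

$$L(\lambda)=\|U(1-\lambda)-v_D(1-\lambda,\tilde{\boldsymbol P})\|,\qquad R_N=\Big\|\sup_{\boldsymbol P}V_N(\boldsymbol P)-V_N(\tilde{\boldsymbol P})\Big\|,\tag{2.4}$$

where $0<\lambda\le1$. We call $\tilde{\boldsymbol P}$ *Blackwell optimal* if $L(\lambda)=0$ for all small $\lambda$. This is the original notion of [2], with one threshold for all states and all competitors.

Let $r_j(P)=r_P$ for $j=2$, and $r_j(P)=0$ otherwise.

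**ASSUMPTION 1** (bounded potentials). There are bounded functions $u_0=0,u_1,u_2,\dots$ such that

$$(I-\tilde P)u_j+\tilde Pu_{j-1}=r_j(\tilde P),\qquad j\ge1.\tag{2.5}$$

This is the iteration (3.2) of [18]. The bound may depend on $j$. The assumption holds if $S$ is finite, or if $\tilde P$ is uniformly ergodic. Indeed, with the Cesàro limit $\tilde P^*$ and the potential kernel $H=(I-\tilde P+\tilde P^*)^{-1}-\tilde P^*$, one takes $u_1=\tilde P^*r_{\tilde P}$ and $u_j=(-1)^jH^{j-1}\tilde P^{j-2}r_{\tilde P}$ for $j\ge2$.

The increments of policy improvement are $f_j(P)=r_j(P)-(I-P)u_j-Pu_{j-1}$. For $k\ge2$ put $u^k(y)=\sum_{j=1}^ky^{j-1}u_j$ and

$$f^k_P(y)=y\,r_P+(1-y)Pu^k(y)-u^k(y)=\sum_{j=1}^ky^{j-1}f_j(P)-y^kPu_k.\tag{2.6}$$

The next lemma is the expansion of Miller and Veinott [11] and Sladký [15], written for arbitrary weights.

**LEMMA 1.** *Under Assumption 1, let $F_t(y)=P_1\cdots P_t\,f^k_{P_{t+1}}(y)$. For any summable weights,*

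$$V(\boldsymbol P)=u^k(\Delta)W_0+\sum_{t\ge0}F_t(\Delta)W_t,\tag{2.7}$$

$$\|V(\tilde{\boldsymbol P})-u^k(\Delta)W_0\|\le2\|u_{k+1}\|\sum_{t\ge0}|\Delta^{k+1}W_t|.\tag{2.8}$$

PROOF. Put $b_t=P_1\cdots P_t\,u^k(\Delta)W_t$. By (2.6), $F_t(\Delta)W_t=w_t\boldsymbol P^{(t)}r+b_{t+1}-b_t$, and $b_t\to0$. This gives (2.7).

Now apply (2.7) to $\tilde{\boldsymbol P}$ with $k+1$ in place of $k$. By (2.5), $f^{k+1}_{\tilde P}(y)=-y^{k+1}\tilde Pu_{k+1}$. Since $|\Delta^kW_0|\le\sum_t|\Delta^{k+1}W_t|$, we obtain (2.8). ∎

We also need the usual comparison formula, which does not require Assumption 1.

**LEMMA 2.** *Write*

$$r_P+\beta Pv_D(\beta,\tilde{\boldsymbol P})-v_D(\beta,\tilde{\boldsymbol P})=\sum_{s\ge0}\beta^sa_s(P),\tag{2.9}$$

*and put $A_t(P)=\sum_{s\ge0}w_{t+s}a_s(P)$. Then*

$$V(\boldsymbol P)-V(\tilde{\boldsymbol P})=\sum_{t\ge0}P_1\cdots P_t\,A_t(P_{t+1}).\tag{2.10}$$

PROOF. With $J_t=\sum_sw_{t+s}\tilde P^sr_{\tilde P}$ we have $A_t(P)=w_tr_P+PJ_{t+1}-J_t$. The sum telescopes, and $\|J_t\|\to0$. ∎

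**DEFINITION 2.** Let $\mathcal C_d$ be the cone of real polynomials of degree at most $d$ which are nonnegative on $[0,\infty)$. A horizon satisfies $(M_d)$ if

$$p(D)W(x)\ge0\qquad\text{for all }p\in\mathcal C_d,\ x\ge0 .$$

Condition $(M_1)$ always holds. The *order* of the horizon is $\kappa=\sup\{n\ge0:(M_{n+1})\text{ holds}\}$.

Call a polynomial *elementary* if it is monic, all its roots are real and nonnegative, and each positive root has even multiplicity. The following fact is classical in the theory of moments (Karlin and Studden [8]).

**LEMMA 3.** *Each $p\in\mathcal C_d$ is a nonnegative combination of elementary polynomials of degree at most $d$.*

PROOF. Let $p\neq0$, and let $p_0$ be the elementary polynomial having the same roots as $p$ in $[0,\infty)$, with the same multiplicities. The polynomial $p/p_0$ attains a positive minimum $c$ on $[0,\infty)$. Then $p-cp_0\in\mathcal C_d$ is either zero or has more roots in $[0,\infty)$ than $p$. Repeating this step finitely often proves the lemma. ∎

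**THEOREM 1.** (a) *$(M_d)$ holds if and only if the matrices*

$$[D^{i+j}W(x)]_{0\le i,j\le d/2},\qquad[D^{i+j+1}W(x)]_{0\le i,j\le(d-1)/2}$$

*are positive semidefinite for all $x\ge0$.*

(b) *$\kappa\ge1$ if and only if $w>0$ and the mean residual life $W/w$ is nondecreasing. Also, $\kappa\ge2$ if and only if $w>0$ and the failure rate $Dw/w$ is nonincreasing.*

(c) *$\kappa=\infty$ if and only if $D^jW\ge0$ for all $j$, that is, $T$ is a mixture of exponential variables.*

(d) *Every nonnegative integer is the order of some horizon.*

PROOF. (a) An elementary polynomial is a square or $y$ times a square. Apply Lemma 3.

(b) By (a), $(M_2)$ says $(DW)^2\le W\,D^2W$, so that $DW/W$ is nonincreasing while $W>0$. This prevents $W$, and hence $w$, from reaching zero, and the first assertion follows. Condition $(M_3)$ adds the same inequality for $w$, which says that $w$ is log-convex. That property implies the log-convexity of $W=\int_0^\infty w(\cdot+s)\,ds$, and so it implies $(M_2)$.

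(c) If $\kappa=\infty$, take $p=y^j$. Conversely, if $D^jW\ge0$ for all $j$, Bernstein's theorem [17] gives $W(x)=\int_{[0,\infty)} e^{-\mu x}\nu(d\mu)$ with $\nu\ge0$. Then $p(D)W=\int p(\mu)e^{-\mu x}\nu(d\mu)\ge0$.

(d) For $w=e^{-x^2}$, condition $(M_2)$ fails at $0$, so $\kappa=0$. For $d\ge2$ take a smooth $\phi$ with compact support and $D^{d+1}\phi(0)<0$, and put

$$W(x)=(1+x)^{-1}+\varepsilon^{d+1/2}\phi\big((x-1)/\varepsilon\big).$$

The Hankel matrices of $(1+x)^{-1}=\int_0^\infty e^{-\mu x}e^{-\mu}d\mu$ are positive definite. The perturbation is supported near $1$, and its derivatives up to order $d$ are $O(\varepsilon^{1/2})$. So for small $\varepsilon$ the function $W$ comes from a horizon and satisfies $(M_d)$. But $D^{d+1}W(1)<0$ for small $\varepsilon$. Hence $\kappa=d-1$. ∎

## 3. Theorems

In this section we prove an upper and a lower bound for the loss. The letter $C$ denotes constants which may depend on the horizon, the model and the integers $d,n$. They do not depend on $N$, the time, the state or the competing policy.

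For a function $\phi$ on $[0,\infty)$ put $\nabla\phi(x)=N\{\phi(x)-\phi(x+1/N)\}$. This is the mean of $D\phi$ over $[x,x+1/N]$. Our polynomials will depend on $N$, so an approximation of $\nabla$ by $D$ is not sufficient. We first show that positivity passes from $D$ to $\nabla$ exactly.

**LEMMA 4.** *Suppose $(M_d)$. There is $B\ge1$, depending only on $W$ and $d$, such that for every $N$ the function $\chi=p(\nabla)W$ has the following properties.*

(a) *If $p\in\mathcal C_d$, then $\chi\ge0$.*

(b) *If $p\in\mathcal C_{d-1}$, then $\chi$ is nonincreasing.*

(c) *If $d\ge2$ and $p\in\mathcal C_{d-2}$, then $0\le\nabla\chi\le B\chi$.*

PROOF. First consider $\chi=p(D)W$. By $(M_d)$ we have $\chi\ge0$ in case (a) and $D\chi\ge0$ in case (b). In case (c) we also have $(D-a)^2\chi\ge0$ for all real $a$. Hence $(D\chi)^2\le\chi D^2\chi$, and $D\chi/\chi$ is nonincreasing while $\chi>0$.

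The functions $W,\dots,D^{d-2}W$ are bounded. On their finite-dimensional span, the functional $\chi\mapsto D\chi(0)$ is bounded for the supremum norm. So $D\chi(0)\le B\sup|\chi|=B\chi(0)$ with $B\ge1$ independent of $p$. If $\chi$ vanishes somewhere, it vanishes from there on. Therefore $D\chi\le B\chi$ everywhere in case (c).

Each of the inequalities $\chi\ge0$, $D\chi\ge0$, $D\chi\le B\chi$ is preserved by nonnegative mixtures of the translates $\chi(\cdot+s)$, $s\ge0$. For $0\le a<N$ and $b=-N\log(1-a/N)$, integration gives

$$(\nabla-a)\phi(x)=N\int_0^{1/N}e^{-b(1/N-s)}\,(D-b)\phi(x+s)\,ds.\tag{3.1}$$

For $a\ge N$, the operator $(\nabla-a)^2$ is itself a nonnegative combination of translations. All these operators commute. Hence, for elementary $p$, the function $p(\nabla)W$ is a nonnegative mixture of translates of $\hat p(D)W$, where $\hat p$ is elementary and $\deg\hat p\le\deg p$.

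By Lemma 3 the three inequalities thus hold for $\chi=p(\nabla)W$ in the respective cases. In case (c), averaging $0\le D\chi\le B\chi$ over $[x,x+1/N]$ and using (b) completes the proof. ∎

The next lemma goes one degree beyond the hypothesis. Its point is that the bound involves only the leading coefficient, however large the other coefficients are.

**LEMMA 5.** *Suppose $(M_d)$, $d\ge1$. Let $q_t\in\mathcal C_{d+1}$, $t\ge0$, be polynomials whose coefficients of $y^{d+1}$ are at most $c$. Then, for the weights (2.2),*

$$\sum_{t\ge0}\max\{0,\,-q_t(\Delta)W_t\}\le C\,c\,N^{1-d}.\tag{3.2}$$

PROOF. Put

$$K(x)=\sum_{j=1}^{d+1}\ \sup_{[x,\,x+d+1]}|D^jW| .$$

On an interval of length at least one, $\sup|\phi|\le\int(|\phi|+|\phi'|)$. Hence $\sum_tK(t/N)\le CN$. Since $q_t(\Delta)W_t=N\,q_t(\nabla/N)W(t/N)$, Lemma 3 reduces (3.2) to the inequality

$$p(\nabla)W(x)\ge-CK(x)\qquad\text{for all elementary }p\text{ of degree }d+1.\tag{3.3}$$

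Let $\Lambda=(d+1)B$. Write $p(y)=p_0(y)\prod_{i=1}^s(y-a_i)$, where $a_1\le\dots\le a_s$ are the roots greater than $\Lambda$. Then $s$ is even, $p_0$ is elementary, and the coefficients of $p_0$ are bounded by a constant. If $s=0$, then $p(\nabla)W\ge p(0)W-CK\ge-CK$.

Suppose $s\ge2$. Put $\chi_j=\nabla^jp_0(\nabla)W$, and let $\sigma_l$ be the $l$-th elementary symmetric function of $a_1,\dots,a_s$. Then

$$p(\nabla)W=\sum_{j=0}^s(-1)^j\sigma_{s-j}\chi_j .\tag{3.4}$$

For $j\le s-3$ the degree of $y^jp_0$ is at most $d-2$, so $0\le\chi_{j+1}\le B\chi_j$ by Lemma 4(c). For $1\le l\le s$ we have $l\sigma_l\ge\Lambda\sigma_{l-1}$, and so $\sigma_l\ge B\sigma_{l-1}$. Hence, for each even $j\le s-4$, the terms $j$ and $j+1$ of (3.4) have a nonnegative sum. With $\psi=\chi_{s-2}$ we obtain

$$p(\nabla)W\ge\sigma_2\psi-\sigma_1\nabla\psi+\nabla^2\psi.\tag{3.5}$$

The degree of $y^{s-2}p_0$ is $d-1$, so $\psi$ is nonnegative and nonincreasing. Also $\Theta=\sup_{[x,x+2]}|\psi''|\le CK(x)$.

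We now use the argument of Glaeser's inequality [6]. For $0<h\le1$ and $x'\in[x,x+1/N]$, Taylor's formula gives

$$0\le\psi(x'+h)\le\psi(x)-hD\psi(x')+h^2\Theta/2 .$$

Averaging over $x'$ yields $\nabla\psi(x)\le\psi(x)/h+h\Theta/2$.

Let $a=a_s=a_{s-1}$ and take $h=s/a\le1$. Since $\sigma_1\le sa$ and $\sigma_2\ge a^2$,

$$\sigma_1\nabla\psi(x)\le\sigma_2\psi(x)+s^2\Theta/2 .$$

Finally $|\nabla^2\psi(x)|\le\Theta$. Thus (3.5) implies (3.3). ∎

**THEOREM 2.** *Suppose Assumption 1, and let $n\ge0$ be an integer.*

(a) *If $(M_{n+1})$ holds and $L(\lambda)=O(\lambda^{n+1})$ as $\lambda\to0$, then $R_N=O(N^{-n})$.*

(b) *If $(M_{n+2})$ holds and $L(\lambda)=o(\lambda^n)$ as $\lambda\to0$, then $R_N=o(N^{-n})$.*

PROOF. We use Lemma 1 with $k=n+2$. Fix a policy $\boldsymbol P$ and an initial state, at which the vectors below are evaluated. Then each $F_t$ is a real polynomial of degree at most $n+2$, with coefficients bounded by $C$. By (2.7), (2.8) and (2.3),

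$$V_N(\boldsymbol P)-V_N(\tilde{\boldsymbol P})\le\sum_tF_t(\Delta)W_t+CN^{-n-1}.\tag{3.6}$$

Put $e(\lambda)=\lambda U(1-\lambda)-u^k(\lambda)$. Applying (2.8) to the weights $\lambda(1-\lambda)^t$ gives

$$\|e(\lambda)\|\le\lambda L(\lambda)+C\lambda^{n+2},\qquad0<\lambda\le1.\tag{3.7}$$

By (2.1) and (2.6), $f^k_P(\lambda)\le e(\lambda)-(1-\lambda)Pe(\lambda)$ for every $P$. So, with $e_t=P_1\cdots P_t\,e(\lambda)$,

$$F_t(\lambda)\le e_t-e_{t+1}+\lambda e_{t+1},\qquad 0<\lambda\le1.\tag{3.8}$$

Note that $L$ is bounded on every interval $[\lambda_0,1]$ with $\lambda_0>0$.

(a) By (3.7) and (3.8), $F_t(y)\le Cy^{n+2}$ for $0<y\le1$. This extends to $y=0$ by continuity, and to $y\ge1$ because the coefficients are bounded. Apply Lemma 5 with $d=n+1$ to $q_t=Cy^{n+2}-F_t$. Together with (2.3) it gives $\sum_tF_t(\Delta)W_t\le CN^{-n}$, and (3.6) proves (a).

(b) Here the bound for a single period is too weak, so we first average over time. Let $m\ge1$ and $\theta=m/(m+1)$, and put

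$$G_t=(1-\theta)\sum_{s=0}^t\theta^{t-s}F_s,\qquad Q_t(y)=(1+my)\,G_t(y).$$

The constants below do not depend on $m$. The coefficients of $G_t$ are bounded by $C$, and $F_t=(m+1)G_t-mG_{t-1}$ with $G_{-1}=0$. Since $W_t\to0$, summation by parts gives

$$\sum_tF_t(\Delta)W_t=\sum_tQ_t(\Delta)W_t.\tag{3.9}$$

Another summation by parts gives $\sum_{s\le t}\theta^{t-s}(e_s-e_{s+1})\le2\|e(\lambda)\|$. So (3.8) implies $G_t(\lambda)\le(2/m+\lambda)\|e(\lambda)\|$, whence

$$Q_t(\lambda)\le2m^{-1}(1+m\lambda)^2\|e(\lambda)\|,\qquad0<\lambda\le1.\tag{3.10}$$

Let $\omega(y)=\sup_{0<\lambda\le y}\lambda^{-n-1}\|e(\lambda)\|$. By (3.7), $\omega(1)<\infty$ and $\omega(y)\to0$ as $y\to0$. Use (3.10) separately for $y\le1/m$ and for $1/m\le y\le1$, and use the bound on the coefficients for $y\ge1$. We get

$$Q_t(y)\le8m^{-1}\omega(1/m)\,y^{n+1}+Cm\,y^{n+3},\qquad y\ge0.$$

The difference of the two sides belongs to $\mathcal C_{n+3}$, and its coefficient of $y^{n+3}$ is at most $Cm$. Lemma 5 with $d=n+2$, together with (2.3), (3.6) and (3.9), now gives

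$$N^nR_N\le C\Big\{\frac Nm\,\omega(1/m)+\frac mN\Big\}.$$

Take $m=\delta N$, let $N\to\infty$, and then let $\delta\to0$. This proves (b). ∎

For the lower bound we construct a model in which every small nonnegative polynomial of degree at most $d+1$ is an action. Actions which run a small risk of a permanent loss are familiar from examples with infinite action sets, such as those of Bather [1].

**DEFINITION 3.** For $d\ge1$, the model $\Gamma_d$ has the states $0,1,\dots,d,\partial$. The state $\partial$ is absorbing, each state $j\ge1$ moves to $j-1$, and these states give reward zero.

The actions at $0$ are the polynomials $q\in\mathcal C_{d+1}$ whose coefficients are at most $\eta$ in absolute value. Let $\varphi(\beta)=(d+1)^{-1}\sum_{j=0}^d\beta^{j+1}$, and define the linear functions $c_j(q)$ by

$$\sum_{j=0}^dc_j(q)\beta^{j+1}=q(1)\{1-\varphi(\beta)\}-q(1-\beta).\tag{3.11}$$

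The action $q$ gives the reward $1-q(1)$. It leads to $j\in\{0,\dots,d\}$ with probability $(d+1)^{-1}+c_j(q)$, and to $\partial$ with probability $q(0)$. The policy $\tilde{\boldsymbol P}$ always takes $q=0$.

The right side of (3.11) vanishes at $\beta=0$, so the $c_j(q)$ exist. Putting $\beta=1$ shows $\sum_jc_j(q)=-q(0)$. Hence the numbers above are probabilities when $\eta>0$ is small, and we fix such an $\eta$. The action set is compact and convex, and the rewards and transitions are affine on it.

**THEOREM 3.** *In $\Gamma_d$ the policy $\tilde{\boldsymbol P}$ is optimal for every $\beta\in[0,1)$. If a horizon does not satisfy $(M_{d+1})$, then for some $c>0$ and all large $N$*

$$\sup_{\boldsymbol P}V_N(\boldsymbol P)(0)-V_N(\tilde{\boldsymbol P})(0)\ge cN^{1-d}.\tag{3.12}$$

*For such a horizon, the same conclusions hold at one fixed initial state of a denumerable model which has at most two actions in each state and satisfies Assumption 1.*

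PROOF. The discounted reward of $\tilde{\boldsymbol P}$ is $Z(\beta)=1/(1-\varphi(\beta))$ at $0$, it is $\beta^jZ(\beta)$ at $j$, and it is zero at $\partial$. By (3.11), the left side of (2.9) at state $0$ and action $q$ equals

$$-q(1)+Z(\beta)\sum_jc_j(q)\beta^{j+1}=-q(1-\beta)Z(\beta)\le0.\tag{3.13}$$

Thus $v_D(\beta,\tilde{\boldsymbol P})$ solves (2.1), which proves the first assertion.

In the closed unit disc, $1-\varphi$ has only the simple zero $\beta=1$. Hence $Z(\beta)=\rho/(1-\beta)+\sum_sz_s\beta^s$, where $\rho=2/(d+2)$ and $z_s\to0$ geometrically. By (3.13), the quantity $A_t$ of Lemma 2 at state $0$ is

$$A_t(q)=-\rho\,q(\Delta)W_t-\sum_{s\ge0}z_s\,q(\Delta)w_{t+s}.\tag{3.14}$$

Choose $p=\sum_jp_jy^j\in\mathcal C_{d+1}$ and $x_0>0$ with $p(D)W(x_0)<0$, and scale $p$ so that it is an action. Apart from $0\le w_t\le1$, the only property of the weights that we shall use is

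$$N^{j-1}\Delta^jW_t-D^jW(t/N)\to0\quad(0\le j\le d+2),\ \text{ uniformly for }t/N\text{ near }x_0.\tag{3.15}$$

For $t\ge x_0$, the polynomial

$$q_t(y)=(x_0/t)^{d+1}\,p(ty/x_0)$$

is an action. Put $x=t/N$. By (3.15), uniformly for $x$ near $x_0$,

$$N^dq_t(\Delta)W_t=\sum_jp_j(x_0/x)^{d+1-j}D^jW(x)+o(1).$$

The sum on the right is continuous in $x$ and negative at $x_0$.

Take $\delta>0$ small, and let $I_N$ be the set of integers in $[x_0N,(x_0+\delta)N]$. For $t\in I_N$ and $s\le\delta N$, (3.15) gives $q_t(\Delta)w_{t+s}=O(N^{-d-1})$. The terms of (3.14) with $s>\delta N$ have an exponentially small sum. Therefore, for some $c'>0$ and all large $N$,

$$A_t(q_t)\ge c'N^{-d},\qquad t\in I_N.\tag{3.16}$$

Let $\boldsymbol P$ take the action $q_t$ at the times $t\in I_N$, and the action $0$ at all other times. It reaches $\partial$ with probability at most $\sum_{t\in I_N}q_t(0)=O(N^{-d})$. Otherwise it visits $0$ at least once in any $d+1$ consecutive periods. So the expected number of visits to $0$ during $I_N$ is at least $\delta N/(2d+2)$ for large $N$. Now (2.10) and (3.16) give (3.12).

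For the last assertion, add the time to the state. At $(0,t)$ allow only the action $0$ and, if $t\ge x_0$, the action $q_t$, which does not depend on $N$. The functions $u_j$ of $\Gamma_d$, regarded as independent of $t$, satisfy Assumption 1. The policy $\tilde{\boldsymbol P}$ remains optimal for every $\beta$, and the competitors above are available from $(0,0)$. ∎

## 4. Losses in MDP

We now apply these theorems to the cases (1)–(4) of section 1.

### 4.1. Blackwell optimal case

**THEOREM 4.** *Let a horizon have finite order $\kappa$. Every Blackwell optimal stationary policy satisfying Assumption 1 has*

$$R_N=O(N^{-\kappa}).$$

*There is a model with $\kappa+3$ states and compact action sets in which a stationary policy is optimal for every discount factor and has $R_N\ge cN^{-\kappa}$, for some $c>0$ and all large $N$. There is also such a model with denumerably many states and at most two actions in each, satisfying Assumption 1.*

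PROOF. Condition $(M_{\kappa+1})$ holds and $(M_{\kappa+2})$ fails. Apply Theorem 2(a) with $n=\kappa$, and Theorem 3 with $d=\kappa+1$. ∎

Thus the worst loss is always an integer power of $1/N$ when $\kappa<\infty$, and every power occurs by Theorem 1(d). It is of order $1$ unless the mean residual life is nondecreasing. It is of order $1/N$ if that holds but the failure rate is not nonincreasing. If $\kappa=\infty$, Theorem 2(a) gives $R_N=O(N^{-n})$ for all $n$.

The next theorem shows that the number of states in the example is within three of the least possible.

**THEOREM 5.** *Suppose that $S$ has $s<\kappa$ elements, the action sets being arbitrary, and that $L(\lambda)=0$ for $0<\lambda\le\lambda_0$. Then $R_N=0$ for $N\ge2B/\lambda_0$, where $B$ depends only on the horizon and $s$.*

PROOF. Condition $(M_{s+2})$ holds. Let $B$ be the constant of Lemma 4 for $d=s+2$, and put $b=\lambda_0/2$.

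Let $g$ be a polynomial of degree at most $s$ which is nonnegative on $[0,b]$. By the Markov–Lukács theorem [8], $g=g_1+(b-y)g_2$ with $g_1\in\mathcal C_s$ and $g_2\in\mathcal C_{s-1}$. Apply Lemma 4(a) to $y\,g_1(y/N)$ and Lemma 4(c) to $y\,g_2(y/N)$. Since $B/N\le b$, we obtain

$$g(\Delta)w_t\ge0\qquad\text{for all }t.\tag{4.1}$$

Fix $P$ and a state. By Cramer's rule, the function (2.9) at that state has the form $-q(1-\beta)/\det(I-\beta\tilde P)$ with $\deg q\le s$. Moreover

$$\frac1{\det(I-\beta\tilde P)}=\exp\sum_{j\ge1}\frac{\beta^j}j\operatorname{tr}\tilde P^j=\sum_{j\ge0}\zeta_j\beta^j,\qquad\zeta_j\ge0 .$$

So (2.1) implies $q\ge0$ on $[0,\lambda_0]$. For $1-b\le\theta<1$, the polynomial $g(y)=q(1-\theta+\theta y)$ is nonnegative on $[0,b]$. By (4.1),

$$\sum_j\theta^ja_j(P)\,w_{t+j}=-\sum_j\zeta_j\theta^j\,g(\Delta)w_{t+j}\le0.$$

The $a_j(P)$ are bounded and the weights are summable, so letting $\theta\to1$ gives $A_t(P)\le0$. By (2.10), no policy is better than $\tilde{\boldsymbol P}$. ∎

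### 4.2. Nearly optimal case

The condition $L(\lambda)\to0$ is near optimality in the sense of [2] and [18, (4.16)], taken uniformly in the state. The condition $L(\lambda)=o(\lambda^n)$ is its sensitive version of order $n$.

**THEOREM 6.** *For a horizon and an integer $n\ge0$, the following are equivalent.*

(a) *$n<\kappa$.*

(b) *In every model, each stationary policy satisfying Assumption 1 and $L(\lambda)=o(\lambda^n)$ has $R_N=o(N^{-n})$.*

(c) *In the single model $\Gamma_{n+1}$, the policy $\tilde{\boldsymbol P}$ has $R_N=o(N^{-n})$.*

PROOF. Statement (a) is $(M_{n+2})$, so it implies (b) by Theorem 2(b). The model $\Gamma_{n+1}$ is finite and has $L=0$, so (b) implies (c). If $(M_{n+2})$ fails, Theorem 3 with $d=n+1$ gives $R_N\ge cN^{-n}$, contrary to (c). ∎

By Theorem 1, the horizons which preserve near optimality in this sense are exactly those with a nondecreasing mean residual life. Those which preserve order $1$ are exactly those with a nonincreasing failure rate. Those which preserve every order are exactly the mixtures of exponentials.

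### 4.3. Average overtaking case

The $k$-fold sums of [18] are

$$v^{(k)}_N(\boldsymbol P)=\sum_{t<N}\binom{N-t+k-2}{k-1}\boldsymbol P^{(t)}r .$$

The $k$-fold average overtaking criterion allows a policy to fall behind each fixed competitor by $o(N)$. This cannot be made uniform in the competitor, even for a policy which is optimal for every discount factor.

**THEOREM 7.** *In the three-state model $\Gamma_1$, for each $k\ge2$ there is $c>0$ such that, for all large $N$,*

$$\sup_{\boldsymbol P}v_N^{(k)}(\boldsymbol P)(0)-v_N^{(k)}(\tilde{\boldsymbol P})(0)\ge cN^{k-1}.$$

PROOF. Divide the weights by $\binom{N+k-2}{k-1}$. Then $0\le w_t\le1$, and

$$W_t=\binom{N-t+k-1}{k}\Big/\binom{N+k-2}{k-1},\qquad t\le N.$$

As a polynomial in $x=t/N$, the quantity $W_t/N$ converges coefficientwise to $W(x)=(1-x)^k/k$. So (3.15) holds at $x_0=1/2$. For $p(y)=(y-2k)^2$ we have $p(D)W(1/2)=-2^{2-k}<0$. The proof of Theorem 3 with $d=1$ therefore bounds the normalized loss below by a positive constant. ∎

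The competitor depends on $N$, so this does not contradict the comparisons of fixed policies in [7], [10], [15] and [18].

### 4.4. Unbounded potential case

Flynn [5] showed that a Blackwell optimal policy in a denumerable model need not be average optimal. Positive results for such models, such as those of Dekker and Hordijk [4], therefore impose further conditions. Our last theorem shows that Assumption 1 cannot be dropped for any horizon of finite order, even under the chain structure assumed in [18].

**THEOREM 8.** *Let a horizon have finite order. There is a deterministic denumerable model with bounded rewards and at most two actions in each state, in which every path reaches one absorbing state, and a stationary policy which is optimal for every discount factor has $R_N\ge cN$ for some $c>0$ and all large $N$.*

PROOF. By Theorem 1(c), there are $j\ge1$ and $x_0,\delta>0$ such that $D^jW<0$ on $[x_0,x_0+j\delta]$. For each $N$ put $a=\lceil x_0N\rceil$ and $b=\lceil\delta N\rceil$, and let

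$$g_N(\beta)=-\beta^a(1-\beta^b)^j/(1-\beta).$$

This is a polynomial, it is nonpositive on $[0,1)$, and its coefficients are at most $2^j$ in absolute value.

Take an absorbing state with reward zero, and for each $N$ a state $i_N$ with two actions. The first gives reward zero and leads to the absorbing state. The second starts a finite path to the absorbing state whose successive rewards are the coefficients of $g_N$. The policy which takes the first action everywhere is optimal for every $\beta$. Under the weights (2.2), the second action at $i_N$ earns

$$-\sum_{l=0}^j(-1)^l\binom jlW_{a+lb}=-N\int_{[0,b/N]^j}D^jW(a/N+s_1+\dots+s_j)\,ds .$$

The integral tends to a negative limit as $N\to\infty$, which proves the theorem. ∎
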